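# A complete class theorem for robust estimation of time-varying processes under second-moment noise assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-step prediction of a scalar process whose increments are bounded by $d$, from measurements corrupted by white noise of unknown distribution and variance at most $\sigma^2$. Den Boer (2013) showed that triangular weights are the best choice within weighted least squares, for known $d$ and noise uncorrelated with the process. For such noise, and for fixed $\sigma$ and sample size, we prove that *every* estimator, including nonlinear and data-tuned ones, is matched or beaten in worst-case mean squared error by a single triangular weight function, simultaneously for all $d$. This remains true when the worst case is restricted to martingale difference noise, and an analogous theorem holds for uncertainty sets defined by other seminorms. We deduce the exact price of not knowing $d$. For slow drift and long samples it is of order $\kappa^{4/9}$ when $d$ is known up to a factor $\kappa$. For known $d$, we also find the exact min-max error when process and noise are arbitrarily dependent, and show that exponential smoothing with time-varying gain is the optimal linear estimator when the process may react to past martingale noise.

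**Keywords:** robust estimation, time-varying parameters, complete class, adaptation, martingale noise.

## 1 Introduction

Anyone who tracks a drifting quantity from noisy measurements has to decide how quickly old data should be forgotten. Den Boer (2013) treats this as a robust optimization problem. The process belongs to an uncertainty set, only the first two moments of the noise are restricted, and the weights of a least-squares estimator are chosen to minimize a bound on the worst-case mean squared error. His main result (Theorem 2) concerns one-step changes bounded by $d$: the best weights decrease linearly with the age of the data until they reach zero. The bound is tight when process and noise are uncorrelated, and is doubled otherwise. He closes by asking, among other things, about more general estimators and about learning $\sigma/d$ from the data.

Much is known about such questions under other assumptions. Triangular weights belong to the min-max linear theory of Sacks and Ylvisaker (1978). In Gaussian noise, the best affine estimator of a linear functional on a convex set is within a factor 1.25 of the min-max mean squared error (Donoho, 1994), although nonlinear estimators can improve on it (Sacks and Strawderman, 1982). Linear methods are exactly optimal on a given symmetric convex class when errors are deterministic and bounded (Marchuk and Osipenko, 1975), and on certain classes when errors are stochastic (Krivosheev, 2021). Each of these results compares estimators on one uncertainty set.

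When several uncertainty sets are considered together, nonlinear estimators usually gain a great deal. For pointwise estimation over Lipschitz classes in Gaussian noise, adaptation costs only a logarithmic factor (Lepski, 1990; Cai and Low, 2005). For drifting distributions, Mazzetto and Upfal (2023) select a window from independent data, and Brock and Nagler (2026) give high-probability bounds that cover data-dependent weights under mixing conditions. Low (1995) shows that affine estimators achieve the best trade-off between maximal bias and maximal variance in Gaussian noise. That does not rule out adaptation, because the bias and variance of a nonlinear estimator need not be largest at the same signal.

We show that in den Boer's model with uncorrelated process and noise, nonlinear estimators gain nothing in the worst case. Fix the sample size and $\sigma$, and view the worst-case error of an estimator as a function of $d$. This whole function lies on or above that of one triangular weight function. The statement is exact for every sample size, and the lower bound needs only deterministic paths and martingale difference noise. It gives the min-max error over all estimators in closed form, together with the exact price of not knowing $d$, which is polynomial rather than logarithmic.

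The proof borrows two classical ideas: reduction to a hardest one-dimensional subfamily (Donoho, 1994), and the use of discrete distributions under which a linear estimator is Bayes (Hodges and Lehmann, 1950). We add a sequential construction of martingale noise that makes one linear estimator Bayes against two drift sizes at once. A connectedness argument then selects one weight function for all drift sizes.

Section 2 describes the model and Section 3 states the general theorem. Section 3.1 applies it to bounded one-step changes, and Section 3.2 to an unknown bound. Section 3.3 allows dependence between process and noise, and Section 3.4 treats the random walk. Section 4 discusses limitations and open problems. The proofs are collected in the Appendix.

**Notation.** We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $(x)^+$ for the positive part of $x$. The vector of the first $t$ coordinates of $y\in\mathbb R^{t+1}$ is $\bar y$. A random sign is uniform on $\{-1,1\}$.

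## 2 Estimators and their worst-case error

Fix $t\in\mathbb N$ and $\sigma>0$. Let $Y=(Y(1),\dots,Y(t+1))$ be a real, square-integrable process. We observe $z(i)=Y(i)+\epsilon(i)$ for $i=1,\dots,t$, where

$$E[\epsilon(i)]=0,\qquad E[\epsilon(i)^2]\le\sigma^2,\qquad E[\epsilon(i)\epsilon(j)]=0\quad(i\ne j).\tag{1}$$

Except in Section 3.3, we also assume

$$E[Y(i)\epsilon(j)]=0\quad\text{for all } i,j.\tag{2}$$

An *estimator* $\delta$ is any measurable function of $z$ and, possibly, of an independent randomization.

Let $p$ be a seminorm on $\mathbb R^{t+1}$ with $p(0,\dots,0,1)>0$. For $d>0$, let $\mathcal Y_d$ consist of the processes with $p(Y)\le d$ a.s. The main example is

$$p(y)=\max_{1\le i\le t}|y(i+1)-y(i)|.\tag{3}$$

Bounds on higher-order differences or on total variation are further examples. The worst-case error of $\delta$ is

$$R(\delta,d)=\sup E\big[(\delta(z)-Y(t+1))^2\big],\tag{4}$$

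where the supremum is over all joint laws of $(Y,\epsilon)$ that satisfy (1), (2) and $Y\in\mathcal Y_d$. We write $R^*(d)=\inf_\delta R(\delta,d)$.

For $w\in\mathbb R^t$, define

$$B(w)=\sup_{p(y)\le1}\{y(t+1)-\langle w,\bar y\rangle\},\qquad G(w,d)=d^2B(w)^2+\sigma^2\|w\|^2 .$$

The linear estimator $\langle w,z\rangle$ has worst-case error exactly $G(w,d)$. Indeed, the cross term vanishes by (2), and deterministic paths with noise of variance $\sigma^2$ approach the bound. For (3) and nonnegative weights with sum one, $G$ is the criterion minimized by den Boer (2013).

## 3 Optimal estimator selection

We begin with the usual description of the best linear estimator and its hardest path (cf. Donoho, 1994).

**Proposition 1.** *For every $\tau>0$, the function $G(\cdot,\tau)$ has a unique minimizer $w_\tau$. A vector $w$ equals $w_\tau$ if and only if there is a $y$ with $p(y)=1$ and*

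$$y(t+1)-\langle w,\bar y\rangle=B(w),\qquad \sigma^2w=\tau^2B(w)\,\bar y .\tag{5}$$

*Both $w_\tau$ and $B(w_\tau)$ are continuous in $\tau$, and $B(w_\tau)$ is nonincreasing. The function $B$ is finite and continuous on the closure $\mathcal W$ of $\{w_\tau:\tau>0\}$.*

Our main theorem says that no estimator outside $\mathcal W$ is needed.

**Theorem 1.** *For every estimator $\delta$ there is a $w\in\mathcal W$ such that*

$$R(\delta,d)\ge G(w,d)\qquad\text{for all } d>0.\tag{6}$$

*This remains true if the supremum in (4) is restricted to deterministic $Y$ and martingale difference sequences $\epsilon$ with $E[\epsilon(i)^2]=\sigma^2$ for all $i$. In particular, $R^*(d)=G(w_d,d)$.*

No $w_\tau$ can be left out of $\mathcal W$, since it is the only minimizer of $G(\cdot,\tau)$. The main step in the proof is the construction of least favourable noise.

**Lemma 1.** *Let $v\in\mathbb R^t$ and $0<\alpha\le\tau\le\beta$. There is a random pair $(\theta,z)\in\{\pm\alpha,\pm\beta\}\times\mathbb R^t$, taking finitely many values, such that:*

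*(i) $\theta$ is symmetric and $E[\theta^2]=\tau^2$;*

*(ii) conditionally on $\theta$, the coordinates of $z-\theta v$ form a martingale difference sequence with second moments equal to one;*

*(iii) $E[\theta\mid z]=\langle v,z\rangle/(\|v\|^2+\tau^{-2})$.*

### 3.1 Bounded one-step changes

For $h>1$, define the triangular weights

$$\varphi_h(t+1-k)=\frac{(h-k)^+}{S_h}\quad(k=1,\dots,t),\qquad S_h=\sum_{k=1}^t(h-k)^+,$$

and let $\varphi_\infty=(1/t,\dots,1/t)$. Write $\rho=\sigma^2/d^2$.

**Theorem 2.** *Let $p$ be given by (3). For every estimator $\delta$ there is an $h\in(1,\infty]$ such that $R(\delta,d)\ge G(\varphi_h,d)$ for all $d>0$.*

*For given $d$, let $N$ be the largest $n\in\{1,\dots,t\}$ with $n^3-n<6\rho$. The weights $\varphi_h$ with*

$$h=\frac{2N+1}{3}+\frac{2\rho}{N(N+1)}$$

*are min-max optimal among all estimators, and*

$$R^*(d)=\frac{2\sigma^2}{N}\cdot\frac{N(N+1)(2N+1)+6\rho}{N^3-N+12\rho}.\tag{7}$$

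The optimal estimator uses $N<1+(6\rho)^{1/3}$ observations; the bound in den Boer (2013) is $1+\rho$. We call $\rho\to\infty$, $t^3/\rho\to\infty$ the *slow-drift limit*. In this limit, (7) gives

$$R^*(d)\sim(4/3)^{1/3}(d\sigma^2)^{2/3}.\tag{8}$$

**Remark 1** (Unknown noise level). Suppose $\delta(cz)=c\,\delta(z)$ for all $c>0$, as when a window length is chosen by least-squares cross-validation. Then $R(\delta,d)/\sigma^2$ depends only on $d/\sigma$. The same $\varphi_h$ therefore matches or beats $\delta$ for all pairs $(d,\sigma)$.

**Remark 2** (Multivariate processes). Let $Y(i)\in\mathbb R^m$, let the loss be squared Euclidean distance, and let (1) and (2) hold in coordinate $j$ with noise level $\sigma_j>0$.

If the Euclidean norm of the increments is at most $d$, Theorem 2 holds with $\sigma^2=\sum_j\sigma_j^2$. The upper bound follows from the triangle inequality. For the lower bound, take process and noise along the unit vector $(\sigma_1,\dots,\sigma_m)/\sigma$ and project $\delta$ onto it.

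If instead coordinate $j$ has a known increment bound $d_j$, the min-max error over all estimators is the sum of the values (7) for $(d_j,\sigma_j)$. For the lower bound, use the least favourable laws from the proof of Theorem 1, with $\alpha=\tau=\beta$, independently in each coordinate. By uniqueness in Proposition 1, this sum is strictly below the error of any common weight function, unless the coordinatewise optimal weights coincide.

### 3.2 An unknown bound on the changes

Suppose we know only that $d\in[d_0,d_1]$, with $0<d_0<d_1$. The price of this ignorance is

$$A(d_0,d_1)=\inf_\delta\ \sup_{d_0\le d\le d_1}\frac{R(\delta,d)}{R^*(d)} .$$

**Theorem 3.** *The infimum is attained by fixed weights, and*

$$A(d_0,d_1)=\min_{d_0\le\tau\le d_1}\ \max_{i=0,1}\ \frac{G(w_\tau,d_i)}{R^*(d_i)}.\tag{9}$$

*Let $p$ be given by (3), fix $\kappa=d_1/d_0$, and put $c=\kappa^{2/3}$. In the slow-drift limit,*

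$$A(d_0,d_1)\to\frac{4^{1/3}(c^2+c+1)}{3(c^2+c)^{2/3}}.\tag{10}$$

The limit (10) is about $1.51$ for $\kappa=8$ and $11.4$ for $\kappa=1000$. It grows like $(4^{1/3}/3)\kappa^{4/9}$. No procedure that estimates $d$ from the data can lower it.

### 3.3 Dependence between process and noise

We now drop (2), and take $d$ known and $p$ as in (3). For arbitrary dependence, den Boer (2013) guarantees an error of at most $2G(w_d,d)$. We determine the exact optimum.

We also consider *feedback*. This means that, for some filtration $(\mathcal F_k)_{k\ge0}$, the variable $Y(k)$ is $\mathcal F_{k-1}$-measurable, $\epsilon(k)$ is $\mathcal F_k$-measurable, and $E[\epsilon(k)\mid\mathcal F_{k-1}]=0$. It arises when decisions based on earlier measurements influence the process. Starting from $K_1=1$ and $m_0=0$, define

$$a_k=d+\sigma\sqrt{K_k},\qquad K_{k+1}=\frac{a_k^2}{a_k^2+\sigma^2},\qquad m_k=(1-K_k)m_{k-1}+K_kz(k).\tag{11}$$

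This is a Kalman recursion with a worst-case prediction step, in the spirit of guaranteed-cost filtering (Petersen and McFarlane, 1994).

**Theorem 4.** *Assume (1).*

*(a) If $Y\in\mathcal Y_d$ may depend arbitrarily on $\epsilon$, the min-max error over all estimators is $d^2h^2$, where $h>1$ solves $\sum_{k=1}^t((h-k)^+)^2=\rho$. It is attained by $\varphi_h$.*

*(b) Under feedback with $Y\in\mathcal Y_d$, the min-max error over linear estimators is $a_t^2$, and it is attained by $m_t$. If $\mathcal Y_d$ is enlarged to all processes with $E[(Y(k+1)-Y(k))^2]\le d^2$ for every $k$, then $m_t$ is min-max optimal among all estimators, again with error $a_t^2$.*

**Remark 3** (Comparison of the models). In the slow-drift limit, the error in (a) is asymptotic to $9^{1/3}(d\sigma^2)^{2/3}$, whereas $2G(w_d,d)$ has constant $(32/3)^{1/3}$. The optimal window is shorter than in Theorem 2 by a factor $2^{1/3}$.

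In (b), $a_k$ decreases to the solution of $a=d+\sigma a/\sqrt{a^2+\sigma^2}$, and $a^2\sim4^{1/3}(d\sigma^2)^{2/3}$ as $d/\sigma\to0$. The gains $K_k$ converge, so (11) approaches ordinary exponential smoothing. Den Boer's comparison of triangular and exponential weights (his Remark 5) is thus reversed under feedback.

### 3.4 Random walks

Let $R^{\rm rw}(\delta,d)$ be defined as in (4), but over processes with arbitrary $Y(1)$ whose increments are centred and uncorrelated, with variances at most $d^2$. Define $G$ and $\mathcal W$ using $p(y)^2=\sum_{i=1}^t(y(i+1)-y(i))^2$.

**Theorem 5.** *The linear estimator with weights $w$ has worst-case error $G(w,d)$ over these random walks. For every estimator $\delta$ there is a $w\in\mathcal W$ with $R^{\rm rw}(\delta,d)\ge G(w,d)$ for all $d>0$.*

The weights in Theorem 3 of den Boer (2013), normalized to sum to one, are strictly positive and minimize this $G$ on the simplex. By convexity they are the vectors $w_\tau$.

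## 4 Discussion

Under (1) and (2), the worst-case error curve of every estimator lies on or above that of a fixed linear estimator. For bounded one-step changes, that estimator has triangular weights. This answers den Boer's questions on more general estimators and on learning $\sigma/d$, for worst-case mean squared error at a fixed time.

The conclusion relies on the supremum over noise laws. The noise in Lemma 1 has a law that varies with the path, and it rarely but occasionally imitates a steeper drift. Its variance is $\sigma^2$, while its conditional variance given the past can be much larger. Theorem 1 therefore makes no claim when the noise is known to be Gaussian, independent, or of conditional variance at most $\sigma^2$. It shows that a worst-case gain from adaptation requires more than second moments and the martingale property.

We have not settled three related problems: the cumulative error over a time horizon, an unknown vector $(d_1,\dots,d_m)$ of coordinatewise bounds, and the best nonlinear estimator under feedback with almost surely bounded increments.

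## Appendix: proofs

**Proof of Proposition 1.** We have $B(w)\ge1/p(0,\dots,0,1)>0$. Since $p$ induces a norm on the quotient by its kernel, $B$ is finite exactly on the affine set

$$D=\{w:\ y(t+1)=\langle w,\bar y\rangle\text{ whenever }p(y)=0\}.$$

Being convex, $B$ is continuous on the closed set $D$.

The expression $p(y)^2+\|\bar y\|^2$ vanishes only at $y=0$. Hence

$$\Phi(y)=p(y)^2/\tau^2+\|\bar y\|^2/\sigma^2-2y(t+1)$$

is coercive and has a minimizer $x$. Put $w=\bar x/\sigma^2$. For $u\in\mathbb R^{t+1}$ and $s\downarrow0$,

$$0\le\Phi(x+su)-\Phi(x)\le2s\big[p(x)p(u)/\tau^2+\langle w,\bar u\rangle-u(t+1)\big]+O(s^2).$$

Thus $B(w)\le p(x)/\tau^2$, and in particular $p(x)>0$. Differentiating $\Phi(sx)$ at $s=1$ gives $x(t+1)-\langle w,\bar x\rangle=p(x)^2/\tau^2$. It follows that $B(w)=p(x)/\tau^2$ and that $y=x/p(x)$ satisfies (5).

Now let $(w,y)$ be any pair with $p(y)=1$ that satisfies (5). For every $w'$ we have $B(w')\ge B(w)+\langle w-w',\bar y\rangle$. Consequently $\tau^2B(w')^2\ge\tau^2B(w)^2+2\sigma^2\langle w-w',w\rangle$, and

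$$G(w',\tau)\ge G(w,\tau)+\sigma^2\|w'-w\|^2 .$$

So $w$ is the unique minimizer. Adding this inequality for two values $\tau,\tau'$ yields

$$2\sigma^2\|w_\tau-w_{\tau'}\|^2\le(\tau^2-\tau'^2)\big(B(w_{\tau'})^2-B(w_\tau)^2\big).$$

Therefore $B(w_\tau)$ is nonincreasing, hence locally bounded, and $w_\tau$ is continuous. The remaining claims follow from $\mathcal W\subset D$. ∎

**Proof of Lemma 1.** Choose $\theta$ as in (i), which is possible because $\alpha\le\tau\le\beta$. Where $v_k=0$, let $z(k)$ be a random sign independent of everything else. These coordinates can be deleted, and the case $v=0$ is trivial. So assume that all $v_k\neq0$. For $k=0,\dots,t$, put

$$s_k=\sum_{i\le k}v_i^2,\quad b_k=s_k+\tau^{-2},\quad X_k=\beta s_k+\beta^{-1},\quad U_k=\alpha b_k,\quad q_k=\frac1{\beta X_k}.$$

Then $q_0=1$, and $\gamma_k=q_{k-1}-q_k>0$ for $k\ge1$. For $j=1,\dots,t$, let $T^j$ be the trajectory with $T^j_k=0$ for $k<j$ and $T^j_k=X_k$ for $k\ge j$.

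*Step 1: reduction.* For $\theta\in\{\alpha,\beta\}$ we construct a finitely supported law $P_\theta$ of a process $Z_0=0,Z_1,\dots,Z_t$ with two properties. First, $M_k=Z_k-\theta b_k$ is a martingale. Second, for every $k\ge1$ and every odd $f:\mathbb R^k\to\mathbb R$,

$$E_\theta[M_kf(Z)]=\Big(1-\frac{\theta^2}{\tau^2}\Big)\frac1\beta\sum_{j\le k}\gamma_jf(T^j),\tag{12}$$

where trajectories are evaluated at times $1,\dots,k$. If $\alpha=\beta$, we use only the construction for $\beta$.

Given these laws, let $P_{-\theta}$ be the law of $-Z$ under $P_\theta$. Draw $Z$ from $P_\theta$ given $\theta$, and set $z(k)=(Z_k-Z_{k-1})/v_k$. Then $z(k)-\theta v_k=(M_k-M_{k-1})/v_k$ is a martingale difference.

Since $X_k(1-q_k)/\beta=s_k$, taking $f(Z)=Z_k$ in (12) gives $E_\theta[M_kZ_k]=(1-\theta^2/\tau^2)s_k$. Also $E_\theta[M_k]=-\theta/\tau^2$ and $E_\theta[Z_k]=\theta s_k$. Hence

$$\operatorname{Var}_\theta(M_k)=\operatorname{Cov}_\theta(M_k,Z_k)=s_k .$$

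The $k$-th martingale increment thus has variance $v_k^2$, which proves (ii).

Let $g$ be any function of the trajectory, with odd part $f$. Averaging over the sign of $\theta$ and using (12),

$$E[(Z_t-\theta b_t)g(Z)]=E\Big[1-\frac{\theta^2}{\tau^2}\Big]\frac1\beta\sum_{j\le t}\gamma_jf(T^j)=0 .$$

So $E[\theta\mid z]=Z_t/b_t$, which is (iii).

*Step 2: the law $P_\beta$.* Let $Z=T^j$ with probability $\gamma_j$, and $Z\equiv0$ with probability $q_t$. After leaving zero, $Z$ has increments $\beta v_k^2$. Given $Z_{k-1}=0$, it moves to $X_k$ with probability $\gamma_k/q_{k-1}=\beta v_k^2/X_k$, so its mean increment is again $\beta v_k^2$. Thus $M$ is a martingale. On $T^j$ with $j\le k$ we have $M_k=(1-\beta^2/\tau^2)/\beta$. Since $f(0)=0$, (12) follows.

*Step 3: the law $P_\alpha$.* We use a Markov chain with states *idle*, *up*, *down* and *stopped*, in which $Z_k$ equals $0$, $X_k$, $-X_k$ and $U_k$ respectively. It starts idle. Its transitions from time $k-1$ to time $k$ involve a probability $\lambda_k$, to be chosen in Step 4.

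- A stopped chain remains stopped. In this state $M=0$.
- An idle chain *jumps* with probability $\lambda_k$. In that case $Z_k$ is drawn from the law on $\{-X_k,\max(X_k,U_k)\}$ with mean $\alpha v_k^2$, which exists because $0<\alpha v_k^2<U_k$. The lower value leads to the state down. The upper value leads to up if $X_k>U_k$, and to stopped otherwise.
- An idle chain that does not jump stays idle with probability $b_{k-1}/b_k$, and otherwise stops. Again $Z_k$ has mean $\alpha v_k^2$.
- An up chain stays up with probability $(X_{k-1}-U_{k-1})/(X_k-U_k)$. A down chain stays down with probability $(X_{k-1}+U_{k-1})/(X_k+U_k)$. Otherwise they stop.

The last two ratios lie in $(0,1]$ whenever they are used, because $X_k\pm U_k$ is nondecreasing and up is entered only when $X_j>U_j$. Every transition preserves the conditional mean of $M_k=Z_k-U_k$. So $M$ is a martingale for the filtration generated by the chain and its jumps, and hence for its own filtration.

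Let $e_k$ be the expectation of $Z_kM_k/X_k$ under the jump law at time $k$. We claim that

$$\beta e_k\ge b_{k-1}/b_0=1+\tau^2s_{k-1}.\tag{13}$$

If $X_k>U_k$, then

$$e_k=X_k-\alpha v_k^2U_k/X_k\ge X_k-\beta v_k^2=X_{k-1},$$

and $\beta X_{k-1}=1+\beta^2s_{k-1}$ gives (13). If $X_k\le U_k$, then $Z_kM_k=-X_kM_k$ at both outcomes, so $e_k=U_{k-1}=U_0b_{k-1}/b_0$. In this case also $X_0\le U_0$, that is, $\beta U_0\ge1$, and (13) follows again.

*Step 4: the jump probabilities.* We choose the $\lambda_k$ so that the unconditional probability of a jump at time $k$ is

$$J_k=\Big(1-\frac{\alpha^2}{\tau^2}\Big)\frac{\gamma_k}{\beta e_k}.$$

By (13), $0\le b_{k-1}J_k\le b_0\gamma_k$. Suppose that the choice has been made before time $k$, and let $I_j$ be the probability of being idle at time $j$. For $1\le j<k$ we have $b_jI_j=b_{j-1}(I_{j-1}-J_j)$. Hence

$$b_{k-1}I_{k-1}=b_0-\sum_{j<k}b_{j-1}J_j\ge b_0q_{k-1}>b_0\gamma_k\ge b_{k-1}J_k .$$

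So $\lambda_k=J_k/I_{k-1}$ lies in $[0,1)$, as required.

It remains to verify (12). A trajectory that is idle at time $k$ has $f(Z)=0$, and one that is stopped has $M_k=0$. Any other trajectory jumped at a unique time $j\le k$ and equals $(Z_j/X_j)T^j$ up to time $k$, with $Z_j/X_j=\pm1$. In all cases,

$$M_kf(Z)=\sum_{j\le k}\mathbf 1(\text{jump at }j)\,M_k\frac{Z_j}{X_j}\,f(T^j).$$

By the martingale property, $M_k$ may be replaced by $M_j$ in the expectation of the $j$-th term. We obtain $\sum_{j\le k}J_je_jf(T^j)$, which is (12). ∎

**Proof of Theorem 1.** By scaling, assume $\sigma=1$. Fix $\delta$, and let $F(d)\le R(\delta,d)$ be its worst-case error over the restricted laws in the theorem.

Let $0<\alpha\le\tau\le\beta$, and let $y$ correspond to $w_\tau$ as in (5). Apply Lemma 1 with $v=\bar y$, and put $Y=\theta y$. By (5), $y(t+1)=B(w_\tau)(1+\tau^2\|v\|^2)$. Therefore

$$E[Y(t+1)\mid z]=\tau^2B(w_\tau)\langle v,z\rangle=\langle w_\tau,z\rangle .$$

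Given $\theta$, the path is a deterministic element of $\mathcal Y_{|\theta|}$, the noise is of the restricted kind, and $\langle w_\tau,z\rangle$ has error $G(w_\tau,|\theta|)$. Since the conditional expectation minimizes mean squared error,

$$E[F(|\theta|)]\ge E[(\delta(z)-Y(t+1))^2]\ge E[G(w_\tau,|\theta|)].$$

It follows that

$$F(\alpha)\ge G(w_\tau,\alpha)\quad\text{or}\quad F(\beta)\ge G(w_\tau,\beta),\qquad\text{whenever }\alpha\le\tau\le\beta.\tag{14}$$

In particular, $F(\tau)\ge G(w_\tau,\tau)$. Define

$$O_-=\{\tau>0:\ F(d)<G(w_\tau,d)\text{ for some }0<d<\tau\},$$

$$O_+=\{\tau>0:\ F(d)<G(w_\tau,d)\text{ for some }d>\tau\}.$$

These sets are open, because $G(w_\tau,d)$ is continuous in $\tau$. They are disjoint by (14). If some $\tau$ belongs to neither, then $w=w_\tau$ has the required property.

Otherwise, one of the two sets is empty, because $(0,\infty)$ is connected. Take $\tau_n\to0$ if $O_+$ is empty, and $\tau_n\to\infty$ if $O_-$ is empty. For every $d$ we then have $F(d)\ge G(w_{\tau_n},d)$ for all large $n$. We may assume that $F$ is finite somewhere, since otherwise there is nothing to prove. Then $(w_{\tau_n})$ is bounded, and a subsequence converges to some $w\in\mathcal W$. Continuity of $B$ on $\mathcal W$ gives $F(d)\ge G(w,d)$ for every $d$. ∎

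**Proof of Theorem 2.** Define $y^h(t+1-k)=(h-k)^+$ for $k=0,\dots,t$. Then $p(y^h)=1$ and $\varphi_h=\bar y^h/S_h$. Since $\varphi_h$ is nonnegative with sum one, $B(\varphi_h)\le\sum_kk\,\varphi_h(t+1-k)$, and $y^h$ attains this bound. So the first equation in (5) holds. With $\tau=d$, the second becomes $d^2B(\varphi_h)=\sigma^2/S_h$, that is,

$$\sum_{k=1}^tk(h-k)^+=\rho.\tag{15}$$

The left side is a continuous increasing bijection from $(1,\infty)$ to $(0,\infty)$. Hence $\{w_\tau:\tau>0\}=\{\varphi_h:1<h<\infty\}$. As $\varphi_h$ is constant for $h\in(1,2]$, taking the closure adds at most $\varphi_\infty$. Theorem 1 now gives the first assertion.

At an integer $h=n\le t$, the left side of (15) equals $(n^3-n)/6$. Thus the solution of (15) has exactly $N$ positive weights, and

$$hN(N+1)/2-N(N+1)(2N+1)/6=\rho .$$

This is the stated value of $h$. Finally, by (5),

$$R^*(d)=d^2B(\varphi_h)\big(B(\varphi_h)+\langle\varphi_h,\bar y^h\rangle\big)=d^2B(\varphi_h)\,h=\frac{\sigma^2h}{S_h}.\tag{16}$$

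Substituting $S_h=N(h-(N+1)/2)$ gives (7). ∎

**Proof of Theorem 3.** By Theorem 1 and continuity, it suffices to consider the weights $w_\tau$. For $\tau<d_0\le d$, Proposition 1 gives

$$G(w_\tau,d)=G(w_\tau,d_0)+(d^2-d_0^2)B(w_\tau)^2\ge G(w_{d_0},d).$$

In the same way, $G(w_\tau,d)\ge G(w_{d_1},d)$ for $d\le d_1<\tau$. We may therefore restrict $\tau$ to $[d_0,d_1]$. As functions of $d^2$, $G(w_\tau,d)$ is affine and $R^*(d)$ is concave. So an inequality $G(w_\tau,d)\le CR^*(d)$ that holds at both endpoints holds on the whole interval. This proves (9).

In the slow-drift limit, the parameter $h$ of $w_\tau$ satisfies $h^3\sim6\sigma^2/\tau^2$ and $S_h\sim h^2/2$, uniformly in $\tau\in[d_0,d_1]$. By (16),

$$\frac{\tau^2B(w_\tau)^2}{R^*(\tau)}=\frac{B(w_\tau)}h=\frac{\sigma^2}{\tau^2S_hh}\to\frac13 .$$

Together with (8), this gives, uniformly in $\tau,d\in[d_0,d_1]$,

$$\frac{G(w_\tau,d)}{R^*(d)}=\psi(d/\tau)+o(1),\qquad\psi(x)=\frac{2+x^2}{3x^{2/3}} .$$

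The function $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$. The limiting minimum in (9) therefore occurs where $\psi(d_0/\tau)=\psi(d_1/\tau)$, which is at $\tau^2=d_0^2(c^2+c)/2$. Substitution gives (10). ∎

**Proof of Theorem 4.** (a) Write $y=y^h$ and $w=\varphi_h$, so that $d\|\bar y\|=\sigma$. By Minkowski's inequality, the root mean squared error of $\langle w,z\rangle$ is at most

$$dB(w)+\sigma\|w\|=dB(w)+d\langle w,\bar y\rangle=dh .$$

For the lower bound, we let the noise cancel the signal, as is customary in optimal recovery. Let $\xi$ be a random sign. Let $\eta$ be an independent centred Gaussian vector with the positive semidefinite covariance matrix $\sigma^2I-d^2\bar y\bar y^{\mathsf T}$. Put $Y=\xi dy$ and $\epsilon=\eta-\xi d\bar y$. Then (1) holds, and $z=\eta$ is independent of $Y(t+1)=\xi dh$. Every estimator thus has error at least $d^2h^2$.

(b) We have

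$$Y(k)-m_k=(1-K_k)(Y(k)-m_{k-1})-K_k\epsilon(k),\tag{17}$$

and under feedback the two terms on the right are orthogonal. For $k\ge2$, (11) gives

$$(1-K_k)^2a_{k-1}^2+K_k^2\sigma^2=\sigma^2K_k.\tag{18}$$

Suppose the increments have second moments at most $d^2$. Starting from $K_1=1$, induction and Minkowski's inequality yield

$$E[(Y(k)-m_k)^2]\le\sigma^2K_k,\qquad E[(Y(k+1)-m_k)^2]\le a_k^2 .$$

This is the upper bound for both uncertainty sets.

For the lower bounds, fix $a_0>0$ and restart (11) from $K_1=a_0^2/(a_0^2+\sigma^2)$, so that (18) also holds for $k=1$. The resulting $a_t$ tends to its original value as $a_0\to\infty$. Generate the process by

$$Y(k+1)=Y(k)+d\,\frac{Y(k)-m_k}{\sigma\sqrt{K_k}}.\tag{19}$$

First take $Y(1)\sim N(0,a_0^2)$ and $\epsilon(k)\sim N(0,\sigma^2)$, all independent. By induction and the Gaussian updating formula, given $z(1),\dots,z(k)$ the law of $Y(k)$ is $N(m_k,\sigma^2K_k)$ and that of $Y(k+1)$ is $N(m_k,a_k^2)$. The increments have second moment $d^2$, and every estimator has error at least $a_t^2$.

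Next take $Y(1)=\pm a_0$ with equal probabilities, and suppose inductively that $|Y(k)-m_{k-1}|=a_{k-1}$. Given the past, choose $\epsilon(k)$ with mean zero so that (17) takes only the values $\pm\sigma\sqrt{K_k}$. By (18) this is possible, and $\epsilon(k)$ has conditional variance $\sigma^2$. Then (19) has increments $\pm d$, and $|Y(k+1)-m_k|=a_k$, which continues the induction.

In both constructions, $(Y,z)$ is the same linear function of $(Y(1),\epsilon)$, and the latter vector has the same mean and covariance. Every linear estimator therefore has error at least $a_t^2$ in the second construction too. Now let $a_0\to\infty$. ∎

**Proof of Theorem 5.** If $\sum_iw(i)\ne1$, constant paths show that $G(w,d)$ and the worst-case error are both infinite. Otherwise, with $W_i=w(1)+\dots+w(i)$,

$$Y(t+1)-\langle w,\bar Y\rangle=\sum_{i=1}^tW_i\,(Y(i+1)-Y(i)).$$

Hence $B(w)=\|W\|$, and the largest second moment of this sum over the random walks is $d^2\|W\|^2$. This proves the first assertion.

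For the second, assume $\sigma=1$ and take the pair $(\theta y,z)$ from the proof of Theorem 1, conditioned on $|\theta|=d$ for a value $d$ of positive probability. The increments of $\theta y$ are centred, with covariance $d^2uu^{\mathsf T}$, where $u$ is the unit vector of increments of $y$.

Fix $\zeta\in(0,1)$ and use this law with probability $1-\zeta$. With probability $\zeta$, use $Y(1)=0$, independent random signs as noise, and centred Gaussian increments with covariance $d^2(I-(1-\zeta)uu^{\mathsf T})/\zeta$. The mixture satisfies (1) and (2), and its increments are centred with covariance $d^2I$.

Since the loss is nonnegative, letting $\zeta\to0$ gives

$$R^{\rm rw}(\delta,d)\ge E\big[(\delta(z)-\theta y(t+1))^2\ \big|\ |\theta|=d\big].$$

Thus (14) holds with $F=R^{\rm rw}(\delta,\cdot)$, and the rest of the proof of Theorem 1 applies unchanged. ∎
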